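# SHARP DESCENT LEMMAS FOR HYBRID KERNEL STEIN VARIATIONAL GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid kernel Stein variational gradient descent (h-SVGD) uses one kernel to drive particles towards a target and another to keep them apart. It has been claimed to decrease the KL divergence to the target at every small step, but this fails even for proportional kernels. This paper proves an exact identity for the rate of change of the KL divergence under any two twice continuously differentiable translation invariant kernels. The resulting descent lemma has an error floor that is quadratic in the mismatch of the kernels, dimension free for radial kernels, and sharp in its constant. As the bandwidths shrink, the floor vanishes for all smooth targets exactly when the kernels have equal integrals. For Matérn kernels with distinct small bandwidths and a class of convex potentials, a change of reference density removes the floor if and only if the target is one-dimensional or radial. The mean field iterates then converge globally. A finite particle bound is also given.

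## 1 INTRODUCTION

Bayesian computation often requires samples from a density known only up to a constant. Stein variational gradient descent (SVGD) (Liu & Wang, 2016) approximates such a density by deterministic interacting particles. Most of its convergence theory starts from a descent lemma, which says that a small mean field step lowers the KL divergence by a multiple of the squared kernelised Stein discrepancy (KSD).

The SVGD velocity is the sum of a driving term and a repulsive term. In h-SVGD (D'Angelo et al., 2021) these have separate kernels $k_1$ and $k_2$. The manuscript *Hybrid Kernel Stein Variational Gradient Descent*, cited here as [HK], studies the algorithm in the sum and the intersection of the two reproducing kernel Hilbert spaces (RKHS). Its Theorem 4.1 asserts that the update is a steepest descent direction. Its Theorem 4.2 asserts a descent lemma whenever the two spaces are nested.

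Both assertions are false (Example 1 below). The spaces chosen in [HK] are nevertheless the right ones. This paper uses them to prove the correct descent lemma without any nesting condition, and then studies when its error term disappears.

### 1.1 Previous work

For a single kernel, descent lemmas were proved by Liu (2017), Korba et al. (2020) and Salim et al. (2022), and under weaker assumptions by Liu et al. (2027).

MacDonald et al. (2025) view h-SVGD as a kernelised gradient flow of a functional other than the KL divergence, and show that it misses the target in the mean field limit. The existence of a bias is therefore known. When $k_2=ck_1$, the algorithm is SVGD for the tempered density proportional to $p^{1/c}$, so the single kernel theory applies. The concern here is with general pairs, for which that reduction is unavailable.

Carrillo et al. (2026) study the small bandwidth limit for one kernel. Their idea of treating the driving term as a perturbation in the dissipation is used in the proof of Theorem 4.3.

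With $N$ particles, Banerjee et al. (2025) obtain a squared KSD of order $1/N$ by following the entropy of the joint law. Liu et al. (2027) reach this accuracy in $N^2$ iterations for potentials with bounded Hessian.

### 1.2 Contributions and outline

The results are:

- An exact dissipation identity and a descent lemma with a sharp floor (Theorems 4.1 and 4.2).
- A necessary and sufficient condition for the floor to vanish with the bandwidth (Theorem 4.3).
- A descent lemma with no floor and global convergence for non-proportional Matérn kernels, with a matching converse (Theorem 4.4).
- A bound for $n$ iterations with $N$ particles that exceeds the floor by $O(n^{-2/3}+N^{-1})$ (Proposition 4.5).

Sections 2 and 3 fix the setting. Section 4 states the results, and Section 5 works out Gaussian examples. Proofs are in the appendices.

## 2 BACKGROUND

### 2.1 Notation

The target is $p\propto e^{-V}$ on $\mathbb R^d$, and densities are identified with measures. Let $\mathcal P$ be the set of probability measures $\mu$ with $\mathbb E_\mu|\nabla V|<\infty$. Write $\hat\mu(\xi)=\int e^{-i\xi\cdot x}\mu(dx)$. For a function $g$, put $g_h=h^{-d}g(\cdot/h)$. For a measure, the subscript $h$ denotes its image under $z\mapsto hz$. The Stein operator of a positive $C^1$ density $q$ is $\mathcal S_qv=\nabla\cdot(qv)/q$.

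### 2.2 Reproducing Kernel Hilbert Spaces

Every kernel in this paper has the form

$$k(x,y)=K(x-y),\qquad K(z)=\int e^{i\xi\cdot z}\Lambda(d\xi),$$

where the spectral measure $\Lambda$ is finite, even and non-negative, with finite second moment. The RKHS $\mathcal H_k$ consists of the real functions $\int e^{i\xi\cdot x}g(\xi)\Lambda(d\xi)$, normed by $\|g\|_{L^2(\Lambda)}$. Vector fields carry the product norm.

Given $k_1,k_2$ with spaces $\mathcal H_1,\mathcal H_2$, put $\Lambda_+=\Lambda_1+\Lambda_2$ and $\lambda_i=d\Lambda_i/d\Lambda_+$. The sum $\mathcal H_+=\mathcal H_1+\mathcal H_2$ has kernel $k_1+k_2$ and norm

$$\|v\|_+^2=\min\{\|v_1\|_{\mathcal H_1}^2+\|v_2\|_{\mathcal H_2}^2:v_1+v_2=v\}$$

(Aronszajn, 1950). With $\kappa_j=\int|\xi|^j\Lambda_+(d\xi)$, the Cauchy–Schwarz inequality gives

$$|v(x)|^2\le\kappa_0\|v\|_+^2,\qquad \|\nabla v(x)\|_F^2\le\kappa_2\|v\|_+^2. \tag{1}$$

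Give $\mathcal H_\cap=\mathcal H_1\cap\mathcal H_2$ the norm $\|v\|_\cap^2=\|v\|_{\mathcal H_1}^2+\|v\|_{\mathcal H_2}^2$. If $v=\int e^{i\xi\cdot x}g\,d\Lambda_+$, then $\|v\|^2_{\mathcal H_i}=\int|g|^2\lambda_i^{-1}d\Lambda_+$. Since $\lambda_1^{-1}+\lambda_2^{-1}=(\lambda_1\lambda_2)^{-1}$, the kernel $k_\cap$ of $\mathcal H_\cap$ has spectral measure $\lambda_1\lambda_2\Lambda_+$. This is the parallel sum of Anderson & Duffin (1969).

Define the *mismatch kernel*

$$D=K_1+K_2-4K_\cap .$$

Its spectral measure is $(\lambda_1-\lambda_2)^2\Lambda_+$. In particular, $D(0)$ is the triangular discrimination between $\Lambda_1$ and $\Lambda_2$.

### 2.3 Stein Variational Gradient Descent (SVGD)

For $\mu\in\mathcal P$, the driving and repulsive terms are

$$G_k=-\mathbb E_{y\sim\mu}[k(y,\cdot)\nabla V(y)],\qquad R_k=\mathbb E_{y\sim\mu}[\nabla_yk(y,\cdot)].$$

In $\mathcal H_k^d$ they represent the functionals $a(v)=-\mathbb E_\mu[\nabla V\cdot v]$ and $b(v)=\mathbb E_\mu[\nabla\cdot v]$. SVGD moves along $G_k+R_k$. The squared KSD is

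$$\mathbb S_k(\mu,q)=\sup_{\|v\|_{\mathcal H_k}\le1}\big(\mathbb E_\mu[\mathcal S_qv]\big)^2,$$

so $\mathbb S_k(\mu,p)=\|G_k+R_k\|_{\mathcal H_k}^2$. Because $\nabla K$ is odd, the cross term $\langle G_k,R_k\rangle=a(R_k)=b(G_k)$ equals

$$I_K(\mu):=\frac12\iint\nabla K(x-y)\cdot\big(\nabla V(x)-\nabla V(y)\big)\,\mu(dx)\mu(dy). \tag{2}$$

This expression is linear in $K$.

## 3 HYBRID KERNEL STEIN VARIATIONAL GRADIENT DESCENT (h-SVGD)

The hybrid direction and iteration are

$$\phi_\mu=G_{k_1}+R_{k_2},\qquad \mu_{\ell+1}=(\mathrm{id}+\epsilon_\ell\phi_{\mu_\ell})_\#\mu_\ell. \tag{3}$$

Started from a density, (3) is the mean field algorithm. Started from an empirical measure of $N$ points, it is the particle algorithm, whose iterates are denoted by $\mu_\ell^N$. Running h-SVGD *at bandwidth $h$* means replacing each $K_i$ by $(K_i)_h$ in all definitions.

## 4 THEORETICAL PROPERTIES OF h-SVGD

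### 4.1 Definitions and Assumptions

Assumption (A1) is in force throughout. It implies $|\nabla V|^2\le2LV$, and that (3) preserves $\mathcal P$. The other assumptions are used only where named.

**(A1)** $V\in C^2$, $V\ge0$, $e^{-V}$ is integrable, and $\|\nabla^2V\|_{\rm op}\le L$.

**(A2)** $\nabla^2V$ is Lipschitz.

**(A3)** $V$ is smooth and convex, each of its derivatives of positive order is bounded, and $\nabla^2V$ is positive definite at the minimiser $x_0$.

**(B1)** Each $\Lambda_i$ has a smooth positive density $f_i$. For $f=f_1$, $f_2$ and $f_\cap=f_1f_2/(f_1+f_2)$, the functions $(1+|\xi|)\partial^\gamma f$ with $|\gamma|\le d+2$ are integrable.

**(B2)** The kernels are Matérn, with spectral densities $f_i=c_i(1+\beta_i|\xi|^2)^{-s}$, where $s>d/2+1$, $c_i,\beta_i>0$ and $\beta_1\ne\beta_2$.

**(B3)** $K_1\ge0$, and $|z|^2K_1(z)$ and $|z||\nabla K_2(z)|$ are bounded.

Assumptions (B1) and (B3) hold for any pair drawn from the RBF kernels and the Matérn kernels with $s>d/2+1$, with arbitrary weights and bandwidths. An example for (A3) is $V(x)=(1+x^\top Ax)^{1/2}$ with $A$ positive definite.

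**Definition 4.1.** An almost everywhere positive density $q\in\mathcal P$ is an *exact reference* if, for each $\mu\in\mathcal P$ with $\mathrm{KL}(\mu\|q)<\infty$, all sufficiently small $\epsilon>0$ satisfy

$$\mathrm{KL}\big((\mathrm{id}+\epsilon\phi_\mu)_\#\mu\,\|\,q\big)\le\mathrm{KL}(\mu\|q).$$

### 4.2 Update Direction and h-KSD

The first order decrease of $\mathrm{KL}(\mu\|p)$ along a field $v$ is $\mathbb E_\mu[\mathcal S_pv]$. In [HK], the quantity $\|\phi_\mu\|_+^2$ serves as a hybrid KSD (h-KSD). The first result gives the exact relation between the two.

**Theorem 4.1.** *For every pair of kernels and every $\mu\in\mathcal P$,*

$$\mathbb E_\mu[\mathcal S_p\phi_\mu]=\|\phi_\mu\|_+^2+\mathbb S_{k_\cap}(\mu,p)+I_D(\mu), \tag{4}$$

*and*

$$|I_D(\mu)|\le\Gamma:=\frac L2\sup_z|z||\nabla D(z)|.$$

*If both kernels are radial and $d\ge3$, then $\Gamma\le LD(0)$.*

**Remark 1.** The floor $\Gamma$ involves no moment of $\mu$. It is unchanged when both $K_i$ are replaced by $K_i(\cdot/h)$, as happens under the median heuristic. It is also of second order in the mismatch: if $|d\Lambda_2/d\Lambda_1-1|\le\delta$, then $D(0)\le\delta^2K_1(0)$.

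### 4.3 Large Time Asymptotics

Put

$$\mathcal E(\mu)=\tfrac12\|\phi_\mu\|_+^2+\mathbb S_{k_\cap}(\mu,p).$$

This controls both the size of the update and a true KSD to the target.

**Theorem 4.2.** *Let $\mu_0\in\mathcal P$ have $H_0=\mathrm{KL}(\mu_0\|p)<\infty$, and suppose that*

$$0<\epsilon_\ell\le\big(L\kappa_0+2\kappa_2+2\sqrt{\kappa_2}\,\|\phi_{\mu_\ell}\|_+\big)^{-1}. \tag{5}$$

*Then*

$$\mathrm{KL}(\mu_{\ell+1}\|p)-\mathrm{KL}(\mu_\ell\|p)\le-\epsilon_\ell\big(\mathcal E(\mu_\ell)+I_D(\mu_\ell)\big)\le-\epsilon_\ell\big(\mathcal E(\mu_\ell)-\Gamma\big). \tag{6}$$

*If equality holds in (5), then for $n>H_0$,*

$$\bar{\mathcal E}_n:=\frac{\sum_{\ell<n}\epsilon_\ell\,\mathcal E(\mu_\ell)}{\sum_{\ell<n}\epsilon_\ell}\le\Gamma+\frac{H_0(L\kappa_0+4\kappa_2+\Gamma)}{n-H_0}. \tag{7}$$

*Neither (6) nor (7) remains true if $\Gamma$ is multiplied by an absolute constant smaller than one.*

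When $k_1=k_2=k$, one has $\Gamma=0$ and $\mathcal E=\frac34\mathbb S_k$. This recovers the usual descent lemma and $O(1/n)$ rate.

### 4.4 Small Bandwidth Limit

Kernels of very different shapes can still be consistent for the true target.

**Theorem 4.3.** *Assume (A2) and (B1), and run h-SVGD at bandwidth $h\le1$.*

*(i) If $\int K_1=\int K_2$, there is a function $\omega$, with $\omega(h)\to0$ as $h\to0$, such that*

$$|I_{D_h}(\mu)|\le\omega(h)\big(1+\mathcal E(\mu)\big)\qquad\text{for all }\mu\in\mathcal P.$$

*Hence, in the setting of Theorem 4.2,*

$$\mathrm{KL}(\mu_{\ell+1}\|p)-\mathrm{KL}(\mu_\ell\|p)\le-\epsilon_\ell\big((1-\omega(h))\,\mathcal E(\mu_\ell)-\omega(h)\big).$$

*With equality in (5) and $\omega(h)<1$, one has $\limsup_n\bar{\mathcal E}_n\le\omega(h)/(1-\omega(h))$.*

*(ii) If $\int K_1\ne\int K_2$, no such $\omega$ exists for $p=\mathcal N(0,I)$. Indeed, some Gaussian $\mu$ has $\lim_{h\to0}\mathbb E_\mu[\mathcal S_p\phi_\mu]<0$.*

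**Remark 2.** For RBF and Matérn kernels, $f_\cap(h\xi)\ge f_\cap(\xi)$. Thus $\mathcal E$ dominates the squared KSD of one fixed kernel for all $h\le1$, and part (i) is not an effect of normalisation. For the RBF kernels $e^{-|z|^2/(2b_i)}$, the condition in (i) amounts to weighting the repulsive kernel by $(b_1/b_2)^{d/2}$.

### 4.5 Exact Descent

For proportional kernels, tempering the reference density removes the floor. For non-proportional kernels, whether any reference can do so depends on the geometry of the target.

**Theorem 4.4.** *Assume (A3) and (B2). Put $c=c_2/c_1$ and $m_0=\inf f_2/f_1>0$. There is $h_0>0$ such that, at every bandwidth $h\le h_0$, an exact reference exists if and only if $d=1$ or $V$ is radial about $x_0$.*

*In those cases there is an exact reference $q$ with*

$$\|\nabla\log q-c^{-1}\nabla\log p\|_\infty=O(h^2),$$

*and there is $\bar\epsilon(h)>0$ with the following property. For every constant step $\epsilon\in(0,\bar\epsilon(h)]$ and every $\mu_0$ with $\mathrm{KL}(\mu_0\|q)<\infty$,*

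$$\mathrm{KL}(\mu_{\ell+1}\|q)-\mathrm{KL}(\mu_\ell\|q)\le-\frac{m_0}4\,\epsilon\,\mathbb S_{k_1}(\mu_\ell,q), \tag{8}$$

*and $\mu_\ell\to q$ weakly.*

The ratios $c_2/c_1$ and $\beta_2/\beta_1$ need not be near one, and $\mu_0$ need not be near $q$.

### 4.6 Finite Particles Regime

**Proposition 4.5.** *Assume (B3). Draw the initial particles independently from a compactly supported $\mu_0$ with $H_0=\mathrm{KL}(\mu_0\|p)<\infty$. There is $C$, independent of $n$ and $N$, such that every constant step $0<\epsilon\le C^{-1}n^{-1/3}$ gives*

$$\frac1n\sum_{\ell<n}\mathbb E\big[\mathcal E(\mu_\ell^N)+I_D(\mu_\ell^N)\big]\le\frac{H_0}{n\epsilon}+\frac CN.$$

*With the largest such step, the average of $\mathbb E\,\mathcal E(\mu_\ell^N)$ is at most $\Gamma+O(n^{-2/3}+N^{-1})$.*

The bound on $I_{D_h}$ in Theorem 4.3(i) also applies here, since it covers empirical measures. For $k_1=k_2$, accuracy $O(1/N)$ is reached in $N^{3/2}$ iterations. This improves on the $N^2$ iterations of Liu et al. (2027), although their class of kernels is wider.

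## 5 EXAMPLES

### 5.1 Failure of Descent and Sharpness of the Floor

**Example 1.** Let $p=\mathcal N(0,I)$ and $\mu=\mathcal N(0,\sigma^2I)$. Then $-\mu\nabla V=\sigma^2\nabla\mu$, so

$$\phi_\mu=(\sigma^2K_1-K_2)*\nabla\mu,\qquad \mathbb E_\mu[\mathcal S_p\phi_\mu]=(\sigma^2-1)\int\nabla\mu\cdot\phi_\mu\,dx. \tag{9}$$

Take $K_1$ to be an RBF kernel and $K_2=cK_1$ with $c>1$, so that $\mathcal H_1=\mathcal H_2$ as sets. For $1<\sigma^2<c$, the second quantity in (9) is negative. Every small step then increases the KL divergence, contrary to [HK, Theorem 4.2].

For $\sigma=1$, the KL divergence has zero derivative in every direction, although $\phi_\mu\ne0$. This contradicts [HK, Theorem 4.1].

**Example 2.** Keep $p=\mathcal N(0,I)$, so that $L=1$. Let $K_1(z)=e^{-|z|^2/(2cd)}$ and $K_2=cK_1$, with $c>0$ and $c\ne1$. Then $D=\frac{(c-1)^2}{c+1}K_1$ and $\Gamma=D(0)/e$.

By (9), $\mu=\mathcal N(0,cI)$ has $\phi_\mu=0$. For independent $x,y\sim\mu$, the variable $t=|x-y|^2/(2cd)$ has law $\chi_d^2/d$. Equations (2) and (4) give

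$$\mathcal E(\mu)=-I_D(\mu)=D(0)\,\mathbb E[te^{-t}]=D(0)\Big(1+\frac2d\Big)^{-d/2-1}\ge\frac d{d+2}\,\Gamma.$$

The iteration started at $\mu$ keeps this value of $\mathcal E$ forever.

### 5.2 Targets without an Exact Reference

For the most common kernels and targets, no choice of reference removes the floor.

**Proposition 5.1.** *Let $p=\mathcal N(0,\Sigma)$. Suppose that the kernels are not proportional and have positive, continuous, radial spectral densities. There is no exact reference if either (i) $\Sigma$ is not a multiple of the identity, or (ii) both kernels are RBF kernels.*

## 6 CONCLUSION

The descent lemma of [HK] cannot hold as stated. Its correct form involves the h-KSD, the KSD of the intersection space, and a sharp floor given by the mismatch kernel. Matching the integrals of the kernels removes the floor in the small bandwidth limit. In the Matérn setting, symmetry of the target decides whether a change of reference removes it exactly.

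Two questions remain open here. Theorem 4.3 gives no rate for $\omega(h)$, and Theorem 4.4 does not cover potentials with unbounded gradient.

## REFERENCES

[HK] *Hybrid Kernel Stein Variational Gradient Descent.* Manuscript.

W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 1969.

N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 1950.

S. Banerjee, K. Balasubramanian and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*, 2025.

J. A. Carrillo, S. Hittmeir, B. Volzone and Y. Yao. Nonlinear aggregation-diffusion equations: radial symmetry and long time asymptotics. *Invent. Math.*, 2019.

J. A. Carrillo, J. Skrzeczkowski and J. Warnett. Stein variational gradient descent dynamics for highly concentrated kernels. arXiv:2605.03627, 2026.

F. D'Angelo, V. Fortuin and F. Wenzel. On Stein variational neural network ensembles. Preprint, 2021.

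J. Gómez-Serrano, J. Park, J. Shi and Y. Yao. Symmetry in stationary and uniformly rotating solutions of active scalar equations. *Duke Math. J.*, 2021.

J. H. Irving and J. G. Kirkwood. The statistical mechanical theory of transport processes IV. *J. Chem. Phys.*, 1950.

A. Korba, A. Salim, M. Arbel, G. Luise and A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. *NeurIPS*, 2020.

Q. Liu. Stein variational gradient descent as gradient flow. *NeurIPS*, 2017.

Q. Liu and D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

Z. Liu, S. Ghosh, Y. Lu and T. Nowicki. Improved analysis of Stein variational gradient descent. arXiv:2612.41400, 2027.

A. MacDonald, S. A. Sisson and S. Pathiraja. Convergence aspects of hybrid kernel SVGD. *TMLR*, 2025.

A. Salim, L. Sun and P. Richtárik. A convergence theory for SVGD in the population limit under Talagrand's inequality T1. *ICML*, 2022.

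## A PROOFS

*Proof of Theorem 4.1.* The addition map $\mathcal H_1^d\oplus\mathcal H_2^d\to\mathcal H_+^d$ is an isometry on the orthogonal complement of its null space

$$\mathcal Z=\{(v,-v):v\in\mathcal H_\cap^d\}.$$

The component in $\mathcal Z$, which is lost in [HK, Lemma B.1], can be computed. The norm of $(v,-v)$ is $\|v\|_\cap$, and

$$\langle(G_{k_1},R_{k_2}),(v,-v)\rangle=a(v)-b(v)=\langle G_{k_\cap}-R_{k_\cap},v\rangle_\cap .$$

The projection of $(G_{k_1},R_{k_2})$ onto $\mathcal Z$ therefore has squared norm

$$\|G_{k_\cap}-R_{k_\cap}\|_\cap^2=\mathbb S_{k_\cap}(\mu,p)-4I_{K_\cap}.$$

By Pythagoras' theorem,

$$\|G_{k_1}\|_{\mathcal H_1}^2+\|R_{k_2}\|_{\mathcal H_2}^2=\|\phi_\mu\|_+^2+\mathbb S_{k_\cap}(\mu,p)-4I_{K_\cap}.$$

On the other hand,

$$\mathbb E_\mu[\mathcal S_p\phi_\mu]=(a+b)(G_{k_1}+R_{k_2})=\|G_{k_1}\|_{\mathcal H_1}^2+\|R_{k_2}\|_{\mathcal H_2}^2+I_{K_1}+I_{K_2}.$$

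These two equations give (4). The bound $|I_D|\le\Gamma$ follows from (2) and (A1).

Suppose now that the kernels are radial. Then $D(z)$ is a mixture, with total weight $D(0)$, of the functions $\mathbb E\cos(|\xi||z|U)$, where $U$ is a coordinate of a uniform point on the unit sphere. For $d\ge3$, the density of $U$ is proportional to $(1-u^2)^{(d-3)/2}$ and is non-increasing in $|u|$. It is thus a mixture of centred uniform densities.

Consequently $D$ is a mixture, with the same total weight, of the functions $\sin(r|z|)/(r|z|)$ for $r\ge0$. Since

$$\Big|t\frac d{dt}\frac{\sin t}t\Big|=\Big|\cos t-\frac{\sin t}t\Big|\le2,$$

it follows that $|z||\nabla D(z)|\le2D(0)$. $\square$

*Proof of Theorem 4.2.* Write $\phi=\phi_{\mu_\ell}$. By (1) and (5), $\epsilon_\ell\|\nabla\phi\|_{\rm op}\le\frac12$ everywhere, so $\mathrm{id}+\epsilon_\ell\phi$ is injective. Lemma B.1 bounds the change in KL divergence by

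$$-\epsilon_\ell\,\mathbb E_{\mu_\ell}[\mathcal S_p\phi]+\epsilon_\ell^2\big(\tfrac12L\kappa_0+\kappa_2\big)\|\phi\|_+^2.$$

The last term is at most $\frac12\epsilon_\ell\|\phi\|_+^2$, and (4) gives (6).

Let $t_n=\sum_{\ell<n}\epsilon_\ell$. Summing (6) gives $t_n\bar{\mathcal E}_n\le\Gamma t_n+H_0$. If equality holds in (5), the inequality $2\sqrt{\kappa_2}\|\phi\|_+\le2\kappa_2+\frac12\|\phi\|_+^2$ gives

$$n\le\sum_{\ell<n}\epsilon_\ell\big(L\kappa_0+4\kappa_2+\mathcal E(\mu_\ell)\big)\le(L\kappa_0+4\kappa_2+\Gamma)t_n+H_0. \tag{10}$$

Together these prove (7). The last assertion follows from Example 2 on letting $d\to\infty$. $\square$

*Proof of Theorem 4.3.* In this proof $K_i$, $K_\cap$ and $D$ denote the undilated kernels. Constants do not depend on $h$ or $\mu$. Let $S$ be the squared KSD of $\mu$ to $p$ for the kernel $(K_\cap)_h$, so that $S\le\mathcal E(\mu)$. Partition $\mathbb R^d$ into cubes $Q_j$ of side $h$, indexed by $j\in\mathbb Z^d$, and put

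$$X=h^{-d}\sum_j\mu(Q_j)^2,\qquad Y=\int|\xi|^2|\hat\mu(\xi)|^2f_\cap(h\xi)\,d\xi .$$

Both are finite, and $Y$ is the squared norm of the repulsive term for $(K_\cap)_h$.

*Step 1: double integrals.* Summing over pairs of cubes and using $2\mu(Q_j)\mu(Q_k)\le\mu(Q_j)^2+\mu(Q_k)^2$ gives

$$\iint|g_h(x-y)|\,\mu(dx)\mu(dy)\le CX\sup_z(1+|z|)^{d+1}|g(z)|. \tag{11}$$

Define $[K]=\sup_z(1+|z|)^{d+2}|\nabla K(z)|$. Taking $g=|z||\nabla K|$ in (11) shows that

$$|I_{K_h}(\mu)|\le C[K]X. \tag{12}$$

If $K$ has spectral density $f$, then $[K]\le C\sum_{|\gamma|\le d+2}\|\partial^\gamma(\xi f)\|_{L^1}$. By (B1), $[K_\cap]$ and $[D]$ are finite.

*Step 2: the KSD controls $X$ and $Y$.* Choose a Schwartz function $\theta\ge0$ with $\theta\ge1$ on $[-1,1]^d$ and with $\hat\theta$ supported in the unit ball. The square of a sufficiently dilated band-limited function will do. Since $f_\cap$ is bounded below on that ball, every $r>0$ satisfies

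$$X\le\iint\theta_h(x-y)\,\mu(dx)\mu(dy)\le C\int_{|\xi|\le1/h}|\hat\mu|^2\,d\xi\le C(r^d+r^{-2}Y).$$

Expanding the square that defines $S$ and using (12) gives $S\ge Y-CX$. Fixing $r$ large therefore yields

$$X+Y\le C(1+S). \tag{13}$$

*Step 3: the mismatch term is small.* The spectral density of $D$ is $f_D=(f_1-f_2)^2/(f_1+f_2)$. Under the hypothesis of (i), $f_D(0)=0$.

Let $\chi$ be an even smooth cutoff equal to one on $|\xi|\le1$ and supported in $|\xi|\le2$. For $A\ge1$, write $D=D'+D''$, where $D'$ has spectral density $\chi(\xi/A)f_D(\xi)$. By (B1), $\tau(A):=[D'']\to0$ as $A\to\infty$. By (12), $|I_{D''_h}|\le C\tau(A)X$.

The function $D'$ is Schwartz. Put $\Psi(z)=\nabla D'(z)z^\top$, which is even. Expanding $\nabla V$ in (2), and using (A2) and (11) for the remainder, gives

$$|I_{D'_h}(\mu)|\le C\int|\Psi_h*\mu|\,d\mu+C_AhX.$$

Integration by parts shows that $\int\Psi=-(\int D')\,\mathrm{Id}=0$. Thus $|\hat\Psi(\xi)|\le C_A|\xi|\mathbf 1_{|\xi|\le2A}$, and Plancherel's theorem gives $\|\Psi_h*\mu\|_{L^2}\le C_Ah\sqrt Y$.

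Take an even real Schwartz function $\vartheta$ with $\hat\vartheta=1$ on $|\xi|\le2A$, so that $\Psi=\vartheta*\Psi$. Then

$$\int|\Psi_h*\mu|\,d\mu\le\|\Psi_h*\mu\|_{L^2}\,\big\||\vartheta|_h*\mu\big\|_{L^2}\le C_Ah\sqrt{XY},$$

where the last step applies (11) to $|\vartheta|*|\vartheta|$. With (13), this proves

$$|I_{D_h}(\mu)|\le\big(C\tau(A)+C_Ah\big)(1+S).$$

Set $\omega(h)=\inf_{A\ge1}(C\tau(A)+C_Ah)$, which tends to zero with $h$. The descent inequality follows from (6). At each fixed $h$ the floor $\Gamma$ is finite, so $t_n\to\infty$ by (10). Summation gives the bound on $\limsup_n\bar{\mathcal E}_n$.

For (ii), choose $\sigma^2$ strictly between $1$ and $\int K_2/\int K_1$. By (9),

$$\lim_{h\to0}\mathbb E_\mu[\mathcal S_p\phi_\mu]=(\sigma^2-1)\Big(\sigma^2\!\int K_1-\int K_2\Big)\|\nabla\mu\|_{L^2}^2<0.$$

A function $\omega$ as in (i), combined with (4), would make this limit non-negative. $\square$

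*Proof of Theorem 4.4.* Take $x_0=0$, and let $\eta,\zeta$ be the measures of Lemma B.3. Then $(K_2)_h=\eta_h*(K_1)_h$. For each fixed $C$ and $j\ge0$,

$$\int|z|^je^{C|z|}\,(|\eta_h|+|\zeta_h|)(dz)=O(h^j). \tag{14}$$

Steps 1 to 3 assume that $d=1$ or that $V$ is radial. Step 4 proves the converse.

*Step 1: construction of $q$.* Let $r=\lceil s\rceil\ge2$. Let $\mathcal X$ be the Banach space of $C_b^r$ vector fields, restricted when $d\ge2$ to those with $w(Qx)=Qw(x)$ for all orthogonal $Q$. It contains $\nabla V$, and every $w\in\mathcal X$ is a gradient $\nabla W$. Put

$$\rho_w(x,z)=\exp\Big(\int_0^1z\cdot w(x-\tau z)\,d\tau\Big)=e^{W(x)-W(x-z)},$$

$$\mathcal N(w)(x)=\int w(x-z)\big(\rho_w(x,z)-1\big)\,\eta_h(dz).$$

The space $C_b^r$ is a Banach algebra on which translations are isometries. Hence, on any fixed ball of $\mathcal X$, the map $w\mapsto\rho_w(\cdot,z)-1$ has norm and Lipschitz constant at most $C|z|e^{C|z|}$. By (14), the norm and Lipschitz constant of $\mathcal N$ on that ball are $O(h)$.

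The measures $\eta$ and $\zeta$ are orthogonally invariant, so $w\mapsto\zeta_h*(\nabla V-\mathcal N(w))$ preserves $\mathcal X$. For small $h$ it is a contraction of the ball of radius $2\|\zeta\|_{\rm TV}\|\nabla V\|_{C_b^r}$. Its fixed point satisfies

$$\int w(x-z)\rho_w(x,z)\,\eta_h(dz)=\nabla V(x). \tag{15}$$

Expand the integrand to second order in $z$. Since $\eta_h$ is even with mass $c$, (14) gives $\nabla V=cw+O(h^2)$ uniformly. By (A3), $V$ grows at least linearly, so $e^{-W}$ is integrable for small $h$. Let $q\propto e^{-W}$. Equation (15) then reads

$$\eta_h*\nabla q=-q\nabla V. \tag{16}$$

*Step 2: factorisation through $\mathcal S_q$.* For $v\in\mathcal H_1^d$, define

$$Ev(x)=\int\!\!\int_0^1z\,\rho_w(x,(1-\tau)z)\,\big[w(x-(1-\tau)z)\cdot v(x+\tau z)\big]\,d\tau\,\eta_h(dz).$$

This uses the device of Irving & Kirkwood (1950) for writing a difference of translates as a divergence.

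The norm of $\mathcal H_1$ is a multiple of $\|(1-h^2\beta_1\Delta)^{s/2}v\|_{L^2}$, which is translation invariant. Multiplication by $g$ has norm at most $C\|g\|_{C_b^r}$, uniformly for $h\le1$. This is the standard multiplier bound on $H^s$ after rescaling by $h$. By (14), $\|E\|_{\mathcal H_1^d\to\mathcal H_1^d}=O(h)$.

Next, the evenness of $\eta_h$ and (16) give

$$\begin{aligned}\nabla\cdot(q\,Ev)(x)&=-\int\!\!\int_0^1\frac d{d\tau}\big[\nabla q(x-z+\tau z)\cdot v(x+\tau z)\big]\,d\tau\,\eta_h(dz)\\&=-\nabla q(x)\cdot(\eta_h*v)(x)-q(x)\nabla V(x)\cdot v(x).\end{aligned}$$

Thus $Pv:=\eta_h*v+Ev$ satisfies

$$\mathcal S_q(Pv)=\nabla\cdot(\eta_h*v)-\nabla V\cdot v. \tag{17}$$

*Step 3: descent and convergence.* Convolution with $\eta_h$ is the Fourier multiplier $(f_2/f_1)(h\xi)$. It is self-adjoint on $\mathcal H_1^d$, bounded, and bounded below by $m_0$. Since $R_{k_2}=\eta_h*R_{k_1}$, the $\mu$-expectation of the right side of (17) is $\langle\phi_\mu,v\rangle_{\mathcal H_1}$.

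Let $\psi_\mu\in\mathcal H_1^d$ represent $v\mapsto\mathbb E_\mu[\mathcal S_qv]$, so that $\|\psi_\mu\|_{\mathcal H_1}^2=\mathbb S_{k_1}(\mu,q)$. Equation (17) says that $\phi_\mu=P^*\psi_\mu$. For small $h$ and every $\mu$, it follows that

$$\mathbb E_\mu[\mathcal S_q\phi_\mu]=\langle P\psi_\mu,\psi_\mu\rangle_{\mathcal H_1}\ge\frac{m_0}2\|\psi_\mu\|_{\mathcal H_1}^2,\qquad\|\phi_\mu\|_+\le\|P\|\,\|\psi_\mu\|_{\mathcal H_1}.$$

Also $\|\psi_\mu\|_{\mathcal H_1}\le\sqrt{\kappa_0}\|w\|_\infty+\sqrt{\kappa_2}$, and $W$ has bounded Hessian. Lemma B.1 and (1) now give (8) for all steps below a threshold independent of $\mu$. In particular, $q$ is an exact reference.

Summing (8) shows that $\|\psi_{\mu_\ell}\|_{\mathcal H_1}\to0$. The sequence $(\mu_\ell)$ is tight because its KL divergence to $q$ is bounded. Let $\mu_*$ be a weak limit point, and let $\theta$ be a smooth compactly supported vector field. Then $v=\theta/q$ lies in $\mathcal H_1^d$, and $\mathcal S_qv=(\nabla\cdot\theta)/q$ is bounded and continuous. Hence

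$$\int(\nabla\cdot\theta)\,q^{-1}d\mu_*=0.$$

So $q^{-1}\mu_*$ is a multiple of Lebesgue measure, and $\mu_*=q$.

*Step 4: necessity.* Let $d\ge2$, let $q$ be any exact reference, and put $u=\eta_h*q$. Lemma B.2 gives $\phi_q=0$. Since $f_1>0$, taking Fourier transforms gives

$$\nabla u=-q\nabla V,\qquad q=\zeta_h*u. \tag{18}$$

By induction, $u$ and $q$ belong to $W^{j,1}$ for every $j$. They are therefore smooth and vanish at infinity.

The level sets of $V$ above its minimum are connected hypersurfaces, and $\nabla u$ is normal to them. Thus $u=g(V)$ for some $g$, and $q=-g'(V)$ away from the origin. Both $u$ and $q$ are constant on the level sets. Since $q>0$ almost everywhere, $g$ is strictly decreasing and $u>0$.

If $\beta_2<\beta_1$, then $\zeta=\alpha\delta_0+J$ as in Lemma B.3. The function $J_h*u=q-\alpha u$ is constant on the level sets of $V$. Lemma B.4, applied to $u$, shows that $V$ is radial.

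If $\beta_2>\beta_1$, then $\eta=\alpha\delta_0+J$, and $J_h*q=u-\alpha q$ is constant on the level sets. To apply Lemma B.4 to $q$, it remains to show that $q$ decreases strictly along rays.

From $u\ge\alpha q$ and (18), $|\nabla\log u|\le\|\nabla V\|_\infty/\alpha$. By (14), $q=\zeta_h*u=c^{-1}u\,(1+O(h))$. Hence

$$q(x-z)=q(x)\big(1+O((h+|z|)e^{C|z|})\big).$$

Insert this first into $\nabla q=-\zeta_h*(q\nabla V)$, and then into $\nabla^2q=-\zeta_h*(q\nabla^2V+\nabla V\nabla q^\top)$. Uniformly in $x$ and in the choice of $q$,

$$\nabla q=-\frac qc\big(\nabla V+O(h)\big),\qquad\nabla^2q=-\frac qc\Big(\nabla^2V-\frac1c\nabla V\nabla V^\top+O(h)\Big).$$

For small $h$, the second formula makes $q$ strictly concave on a ball about the origin whose radius does not depend on $h$. Since $q$ is constant on level sets of $V$, it has a critical point in each sublevel set. These sets shrink to the origin, so $\nabla q(0)=0$. Thus $q$ decreases strictly along rays inside the ball.

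Outside the ball, convexity bounds $x\cdot\nabla V(x)/|x|$ below by a positive constant. The first formula then gives $x\cdot\nabla q(x)<0$ for small $h$. Lemma B.4 completes the proof. $\square$

*Proof of Proposition 4.5.* The use of the joint entropy, together with an a priori bound on the mean potential, follows Banerjee et al. (2025). The larger step comes from keeping the dissipation in that bound and using it to control the Jacobian.

For $\mathbf x=(x^1,\dots,x^N)$ with empirical measure $\mu$, write $\phi=\phi_\mu$, $\Phi(\mathbf x)=(\phi(x^i))_{i\le N}$ and $T=\mathrm{id}+\epsilon\Phi$. Put

$$F=\mathbb E_\mu V,\qquad g=(\mathbb E_\mu|\nabla V|^2)^{1/2},\qquad\gamma=\|G_{k_1}\|_{\mathcal H_1}.$$

Then $g^2\le2LF$, $\gamma\le\sqrt{\kappa_0}\,g$ and $\|\phi\|_+^2\le\gamma^2+\kappa_2$. Assume that $\epsilon(L\kappa_0+4\kappa_2)\le1$.

*Step 1: a priori bound.* By (2) and (B3), $a(\phi)=\gamma^2+I_{K_2}\ge\gamma^2-C$. Taylor's theorem and (1) give

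$$F(T\mathbf x)-F(\mathbf x)\le-\epsilon a(\phi)+\tfrac12\epsilon^2L\kappa_0\|\phi\|_+^2\le-\tfrac12\epsilon\gamma^2+C\epsilon.$$

Since $\mu_0$ has compact support, almost surely

$$F_\ell+\frac\epsilon2\sum_{j<\ell}\gamma_j^2\le C(1+n\epsilon)\qquad(\ell\le n). \tag{19}$$

All these iterates lie in $\Omega=\{g<M\}$, where $M=C\sqrt{1+n\epsilon}\ge1$. Enlarging the constant in the step condition makes $\epsilon M$ as small as required.

*Step 2: the Jacobian.* Write $\nabla\Phi=A+B$, where $A$ is block diagonal with blocks $\nabla\phi(x^i)$, and

$$B_{ij}=\frac1N\big[\nabla V(x^j)\nabla K_1(z)^\top-K_1(z)\nabla^2V(x^j)+\nabla^2K_2(z)\big]_{z=x^i-x^j}.$$

By (1), $\|A\|_{\rm op}^2\le\kappa_2\|\phi\|_+^2$ and $\|A\|_F^2\le N\kappa_2\|\phi\|_+^2$. Since $\nabla K_1(0)=0$, also $|\operatorname{tr}B|\le C$.

The kernel $K_1$ is non-negative and its Hessian is bounded by $\kappa_2$, so $|\nabla K_1|^2\le2\kappa_2K_1$. By symmetry and (B3),

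$$\iint K_1(x-y)|\nabla V(y)|^2\,d\mu\,d\mu=\gamma^2+\frac12\iint K_1(x-y)|\nabla V(x)-\nabla V(y)|^2\,d\mu\,d\mu\le\gamma^2+C.$$

Therefore $\|B\|_F^2\le C(1+\gamma^2)$. In particular, both $\|\nabla\Phi\|_{\rm op}$ and $\max_i|\Phi_i|$ are at most $C(1+g)$.

Suppose that $T\mathbf x=T\mathbf y$ with $\mathbf x,\mathbf y\in\Omega$. Then $\max_i|x^i-y^i|\le C\epsilon M\le1$. On the segment joining them, $g\le M+L$, and hence $\epsilon\|\nabla\Phi\|_{\rm op}\le\frac12$. This forces $\mathbf x=\mathbf y$, so $T$ is injective on $\Omega$.

*Step 3: entropy.* Let $H_\ell=N^{-1}\mathrm{KL}(\mathrm{Law}(\mathbf x_\ell)\|p^{\otimes N})$. This agrees with the given $H_0$ at $\ell=0$. Note that

$$\mathcal S_{p^{\otimes N}}\Phi=N\,\mathbb E_\mu[\mathcal S_p\phi]+\operatorname{tr}B.$$

Lemma B.1, identity (4) and the bound $\|\nabla\Phi\|_F^2\le2\|A\|_F^2+2\|B\|_F^2$ give

$$H_{\ell+1}-H_\ell\le-\epsilon\,\mathbb E\big[\mathcal E(\mu_\ell^N)+I_D(\mu_\ell^N)\big]+\frac{C\epsilon}N+\frac{C\epsilon^2}N\,\mathbb E[1+\gamma_\ell^2].$$

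By (19), the last terms sum over $\ell<n$ to at most $C\epsilon(1+n\epsilon)/N$. Summing, using $H_n\ge0$, and dividing by $n\epsilon$ proves the result. $\square$

*Proof of Proposition 5.1.* Suppose that $q$ is an exact reference. It has a finite first moment because $q\in\mathcal P$. Write $f_2(\xi)/f_1(\xi)=m(|\xi|)$. By Lemma B.2, $\phi_q=0$, which in Fourier variables reads

$$\nabla\hat q(\xi)=-m(|\xi|)\,\Sigma\xi\,\hat q(\xi). \tag{20}$$

Integrating along rays gives

$$\hat q(\xi)=\exp\big(-g(|\xi|)\,\xi^\top\Sigma\xi\big),\qquad g(r)=r^{-2}\int_0^rt\,m(t)\,dt.$$

(i) Substituting this back into (20) gives, for $\xi\ne0$,

$$(2g-m)\,\Sigma\xi+g'\,\frac{\xi^\top\Sigma\xi}{|\xi|}\,\xi=0.$$

Choose a ray along which $\xi$ and $\Sigma\xi$ are linearly independent. Then $g'=0$ and $m=2g$, so the kernels are proportional. This is a contradiction.

(ii) Here $m(r)$ is a positive multiple of $e^{\delta r^2}$ with $\delta\ne0$. The first coordinate $Y$ of a sample from $q$ has characteristic function

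$$r\mapsto\exp\big(-B(e^{\delta r^2}-1)/\delta\big)$$

for some $B>0$. If $\delta<0$, this does not vanish at infinity, contradicting the Riemann–Lebesgue lemma. If $\delta>0$, analytic continuation of this entire function shows that

$$\mathbb Ee^{tY}=\exp\big(B(1-e^{-\delta t^2})/\delta\big)$$

is bounded over $t\in\mathbb R$. Then $Y=0$ almost surely, which is impossible for a density. $\square$

## B AUXILIARY RESULTS

The first lemma is the change of variables estimate behind the single kernel descent lemmas (Liu, 2017).

**Lemma B.1.** *Let $\pi\propto e^{-U}$, where $\nabla U$ is $L$-Lipschitz. Let $\mathrm{KL}(\rho\|\pi)$ and $\mathbb E_\rho|\nabla U|$ be finite. Suppose that, on an open set of full $\rho$-measure, $\Phi$ is bounded and $C^1$, $\epsilon\|\nabla\Phi\|_{\rm op}\le\frac12$, and $T=\mathrm{id}+\epsilon\Phi$ is injective. Then*

$$\mathrm{KL}(T_\#\rho\|\pi)-\mathrm{KL}(\rho\|\pi)\le-\epsilon\,\mathbb E_\rho[\mathcal S_\pi\Phi]+\epsilon^2\,\mathbb E_\rho\Big[\frac L2|\Phi|^2+\|\nabla\Phi\|_F^2\Big].$$

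*Proof.* The left side equals $\mathbb E_\rho[U\circ T-U-\log\det(I+\epsilon\nabla\Phi)]$. Bound $U\circ T-U$ by Taylor's theorem. If $\|A\|_{\rm op}\le\frac12$, then $|\operatorname{tr}A^j|\le2^{2-j}\|A\|_F^2$ for $j\ge2$. The logarithmic series therefore gives $-\log\det(I+A)\le-\operatorname{tr}A+\|A\|_F^2$. $\square$

**Lemma B.2.** *If $q$ is an exact reference, then $\phi_q=0$ everywhere.*

*Proof.* Taking $\mu=q$ in Definition 4.1 shows that $\mathrm{id}+\epsilon\phi_q$ preserves $q$ for all small $\epsilon\ge0$. Let $\chi(x)=(1+|x|^2)^{1/2}$. Apply the invariance to $\min(\chi,r)$ and let $r\to\infty$. Since $\phi_q$ is bounded, dominated convergence gives

$$\mathbb E_{x\sim q}\big[\chi(x+\epsilon\phi_q(x))-\chi(x)\big]=0.$$

The left side is strictly convex in $\epsilon$ unless $\phi_q=0$ almost everywhere. Continuity of $\phi_q$ finishes the proof. $\square$

**Lemma B.3.** *Under (B2), there are orthogonally invariant finite signed measures $\eta,\zeta$, each with an exponential moment, such that $\hat\eta=f_2/f_1$ and $\hat\zeta=f_1/f_2$. If $\beta_2>\beta_1$ then $\eta=\alpha\delta_0+J$, and if $\beta_2<\beta_1$ then $\zeta=\alpha\delta_0+J$. Here $\alpha>0$, and $J\in W^{1,1}$ is a nonzero positive mixture of centred isotropic Gaussian densities.*

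*Proof.* Define

$$\nu=\int_0^\infty\mathcal N(0,2tI)\,\frac{e^{-t/\beta_2}-e^{-t/\beta_1}}t\,dt.$$

The weight is bounded, decays exponentially, and has the sign of $\beta_2-\beta_1$. So $\nu$ has an exponential moment. It lies in $W^{1,1}$ because $\|\nabla\mathcal N(0,2tI)\|_{L^1}\le Ct^{-1/2}$. Frullani's integral gives

$$\hat\nu(\xi)-\hat\nu(0)=\log\frac{1+\beta_1|\xi|^2}{1+\beta_2|\xi|^2}.$$

With $c=c_2/c_1$, the required measures are

$$\eta=c\,e^{-s\hat\nu(0)}\sum_{n\ge0}\frac{(s\nu)^{*n}}{n!},\qquad\zeta=c^{-1}e^{s\hat\nu(0)}\sum_{n\ge0}\frac{(-s\nu)^{*n}}{n!}.$$

Both series converge in an exponentially weighted total variation norm, and their terms with $n\ge1$ are summable in $W^{1,1}$. In the series indicated in the statement, each such term is a positive Gaussian mixture. $\square$

The last lemma is an infinitesimal form of the continuous Steiner symmetrisation argument of Carrillo et al. (2019) and Gómez-Serrano et al. (2021). Convexity allows a short direct proof.

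**Lemma B.4.** *Let $d\ge2$, let $V$ satisfy (A3), and let $J\in W^{1,1}$ be a nonzero positive mixture of centred isotropic Gaussian densities. Let $f=F(V)$ be integrable, with $F$ continuous and strictly decreasing to zero. If $J*f$ is constant on each level set of $V$, then $V$ is radial about $x_0$.*

*Proof.* Fix any orthonormal coordinates $x=(x_1,x')$. For $t>0$, the set $\Omega_t=\{f>t\}$ is bounded and convex. Each nonempty section $\Omega_t(x')$ is an interval; let $m_t(x')$ be its midpoint.

The $C^1$ function $J*f$ takes the same value at the two ends of each section. Therefore

$$0=\int_0^\infty\!\!\int_{\Omega_t}\arctan\big(m_t(x')\big)\,\partial_1(J*f)(x)\,dx\,dt.$$

Insert $f=\int_0^\infty\mathbf 1_{\Omega_\tau}d\tau$. The resulting integral converges absolutely, being bounded by $\frac\pi2\|\partial_1J\|_{L^1}\|f\|_{L^1}\|f\|_\infty$. Since $\partial_1J$ is odd, symmetrising gives

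$$0=\int\big[\arctan m_t(x')-\arctan m_\tau(y')\big]\,\Theta\;dx'\,dy'\,dt\,d\tau. \tag{21}$$

Here the integral is over pairs of nonempty sections, and

$$\Theta=\int_{\Omega_t(x')}\int_{\Omega_\tau(y')}j'(x_1-y_1)\,dy_1\,dx_1,\qquad j=J(\cdot,x'-y').$$

For $x'\ne y'$, the function $j$ is smooth and even, with $j'<0$ on $(0,\infty)$.

Put $\delta=m_t(x')-m_\tau(y')$. Let $\varpi$ be the convolution of the indicators of the two intervals, each translated to be centred at zero. Then

$$\Theta=\int_0^\infty j'(r)\big[\varpi(r-\delta)-\varpi(r+\delta)\big]\,dr.$$

The function $\varpi$ is even, non-increasing in $|r|$, compactly supported and nonzero. For $\delta>0$, the bracket is therefore non-negative, and it is positive on an interval. Hence $\Theta<0$ when $\delta>0$, and likewise $\Theta>0$ when $\delta<0$.

The integrand in (21) is thus negative wherever $\delta\ne0$, so almost all the midpoints coincide. By continuity, $f$ is symmetric about a hyperplane $x_1=m$. This hyperplane contains $x_0$, the unique maximiser of $f$. The direction was arbitrary, so $f$ and $V=F^{-1}(f)$ are radial about $x_0$. $\square$
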